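# WEAK REGULAR MULTI-SPLITTINGS OF M-MATRICES AND THE GAIN FROM OVERLAPPING BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what a multi-splitting can gain by letting its blocks overlap. Let $A$ be a nonsingular M-matrix, not necessarily symmetric. Cover the unknowns by blocks of size at most $m$, with no unknown in more than $q$ blocks, and measure the speed of an iteration by one minus its spectral radius. A minimum cut shrinks the blocks to disjoint ones. If the resulting block Jacobi method is $s$ times as fast as point Jacobi, then every multi-splitting made of weak regular splittings and supported on the original blocks is at most $\min\{64s^2\log(2q+1),\,11ms\}$ times as fast as point Jacobi. Each of the two bounds is best possible up to an absolute constant.

**Key words.** multi-splittings, weak regular splittings, M-matrices, overlapping blocks, block Jacobi method, minimum cuts

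**AMS(MOS) subject classifications.** 65F10, 65N55, 15B48

## 1. Introduction

Suppose that a linear system

$$Ax=b$$

is to be solved by $K$ processors, each working on one block of unknowns. If the blocks are disjoint, the natural iteration is the block Jacobi method. The multi-splittings of O'Leary and White [17] allow more: the blocks may overlap, each processor may have its own splitting, and the results are combined by diagonal weights. When $A$ is an M-matrix and the splittings are weak regular, all of these methods converge.

In this paper we ask how much this freedom can be worth. We show that it can square the speed-up of block Jacobi over point Jacobi, and can multiply the result by the logarithm of the number of blocks sharing an unknown. For weak regular splittings of an M-matrix it can do no more, apart from a constant factor. We also show that the gain over block Jacobi is at most proportional to the block size. One block Jacobi method, determined by a minimum cut, serves in these comparisons for all the splittings and weights at once.

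The comparison theorems for multi-splittings in [9], [11], [16] decide which of two methods is faster. So do those of Frommer and Pohl [12] and Frommer and Szyld [13], which give conditions under which overlap does no harm. They do not limit the ratio of the rates. Quantitative estimates of the effect of overlap, such as those of Dryja and Widlund [8], rest on the geometry of an elliptic problem. Closest to our question is the work of Andersen, Gleich and Mirrokni [1], who observed that overlap reduces quadratically the frequency with which a random walk on a cycle changes clusters. We know of no earlier upper bound on the gain which holds for all M-matrices, blocks and weights.

Section 2 contains the definitions, the two theorems, and the proof of the bounds. In § 3 we construct examples which show that the bounds are sharp and that the hypotheses are needed. Section 4 gives numerical values for a model problem.

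## 2. The gain from overlap: definitions and theory

An *M-matrix* is here a nonsingular $n\times n$ matrix $A$ with nonpositive off-diagonal elements and $A^{-1}\ge0$. Its principal submatrices are again M-matrices. We write $\Delta$ for the diagonal of $A$, $J=I-\Delta^{-1}A$ for the point Jacobi matrix, and $e$ for the vector of ones. Logarithms are natural. For an iteration matrix $X$ with spectral radius $\rho(X)<1$ we put

$$\tau(X)=\frac1{1-\rho(X)},\qquad s(X)=\frac{\tau(J)}{\tau(X)},$$

and call $s(X)$ the *speed-up*. For $0<\rho(X)<1$,

$$\frac1{\log(1/\rho(X))}\le\tau(X)\le1+\frac1{\log(1/\rho(X))}. \tag{2.1}$$

Thus $\tau$ differs by at most one from the reciprocal of the asymptotic rate of convergence.

**DEFINITION.** The triples $(B_k,C_k,D_k)$, $k=1,\dots,K$, form a *multi-splitting* of $A$ [17] if $A=B_k-C_k$ with $B_k$ invertible, and the $D_k$ are nonnegative diagonal matrices with sum $I$. Let $S_1,\dots,S_K$ be sets, called *blocks*, with union $\{1,\dots,n\}$. The multi-splitting is

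i) *weak regular* if $B_k^{-1}\ge0$ and $B_k^{-1}C_k\ge0$ for every $k$;

ii) *supported on the blocks* if column $j$ of $D_kB_k^{-1}$ is zero whenever $j\notin S_k$.

We denote by $m$ the largest size of a block, and by $q$ the *multiplicity*, the largest number of blocks containing one index.

The iteration and its matrix are

$$x\leftarrow x+\sum_kD_kB_k^{-1}(b-Ax),\qquad \mathbf H=\sum_kD_kB_k^{-1}C_k .$$

Condition (ii) says that processor $k$ uses only the residuals of its own block. For an M-matrix, (i) implies $\rho(\mathbf H)<1$ [17, Theorem 1(a)].

The standard instance is the *overlapping block Jacobi* multi-splitting, as in [17, Example 3]. Here $B_k$ is obtained from $A$ by deleting the elements which couple $S_k$ with its complement, and $D_k$ vanishes outside $S_k$. With weights 0 and 1 this is the restricted additive Schwarz method [5].

We now choose the nonoverlapping method to be used for comparison. Fix positive vectors $l,r$ with $l^TA\ge0$ and $Ar\ge0$. One can always take $l=A^{-T}e$ and $r=A^{-1}e$. If $A$ is diagonally dominant by rows and columns, one can take $l=r=e$. Put

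$$w_{ij}=l_i|a_{ij}|r_j\quad(i\ne j),\qquad w_{ii}=0 .$$

**DEFINITION.** A partition $\Pi=(P_1,\dots,P_K)$ of $\{1,\dots,n\}$, with empty parts allowed, is *subordinate* to the blocks if $P_k\subseteq S_k$ for all $k$. Its *cut* $F$ is the set of ordered pairs $(i,j)$ with $i$ and $j$ in different parts. A subordinate partition is *locally minimal* if $\sum_Fw_{ij}$ cannot be decreased by choosing $k$ and $U\subseteq S_k$ and moving all of $U$ into $P_k$.

Any subordinate partition of least cut weight is locally minimal. The moves are the expansion moves of Boykov, Veksler and Zabih [4], and the best move for a given $k$ is found by one maximum flow computation. For another way of using the matrix elements to choose a partition, see [19].

We write $A=B-C$ for the block Jacobi splitting defined by $\Pi$, and $H_\Pi=B^{-1}C$. Then $B^{-1}\ge0$, $C\ge0$, and $\rho(H_\Pi)\le\rho(J)<1$ [18].

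**THEOREM 1.** *Let $A$ be an M-matrix and let $\Pi$ be a locally minimal partition subordinate to the blocks. Then every weak regular multi-splitting supported on the blocks satisfies*

(a) $\ \tau(H_\Pi)\le8\sqrt{\tau(J)\,\tau(\mathbf H)\log(2q+1)}$, *that is,* $\ s(\mathbf H)\le64\,s(H_\Pi)^2\log(2q+1)$;

(b) $\ \tau(H_\Pi)\le11m\,\tau(\mathbf H)$, *that is,* $\ s(\mathbf H)\le11m\,s(H_\Pi)$.

The block Jacobi method is itself such a multi-splitting: take $B_k=B$, and let $D_k$ be the indicator of $P_k$. For bounded multiplicity, the best attainable speed-up therefore lies between $s(H_\Pi)$ and a constant times $s(H_\Pi)^2$.

The next theorem shows that only the constants can be improved.

**THEOREM 2.** *Let $t\ge4$. In each of the following cases there are a symmetric M-matrix with at most four nonzeros in a row, a set of blocks, and an overlapping block Jacobi multi-splitting with $\tau(\mathbf H)\le t$, having the stated properties.*

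(a) *Given an integer $q\ge2$ and a number $t_0>1$: the multiplicity is at most $q$, $\tau(J)=t_0$, and every subordinate partition has*

$$\tau(H_\Pi)\ge\tfrac1{15}\min\Big\{t_0,\ \sqrt{t_0\,t\log(2q+1)}\Big\}.$$

(b) *Given an integer $m\ge1$: the multiplicity is at most 2, the blocks have size at most $m$, and every subordinate partition has $\tau(H_\Pi)\ge mt/18$.*

The term $t_0$ in the minimum is unavoidable, since $\tau(H_\Pi)\le\tau(J)$. Theorem 2 is proved in § 3. For Theorem 1 we need the following standard results (see [3] and [6]).

(1) If $X\ge0$ and $\sigma>\rho(X)$, there are a positive column vector $x$ and a positive row vector $\nu$ with $Xx\le\sigma x$ and $\nu X\le\sigma\nu$. Conversely, $X\ge0$, $x>0$ and $Xx\le\sigma x$ imply $\rho(X)\le\sigma$.

(2) If $X\ge0$ and $\rho(X)>0$, some principal submatrix of $X$ has positive left and right eigenvectors for the eigenvalue $\rho(X)$.

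(3) Let $|\cdot|_1$ denote the sum of the absolute values of the elements of an array. Let $\mu,\mu'$ be nonnegative arrays with $|\mu|_1=1$ and with $\mu'>0$ wherever $\mu>0$. Put $\mathcal D(\mu,\mu')=\sum_{\mu>0}\mu\log(\mu/\mu')$. Then $\mathcal D(\mu,\mu')\ge-\log|\mu'|_1$. If $|\mu'|_1\le1$, then also $|\mu-\mu'|_1^2\le2\mathcal D(\mu,\mu')$.

The two parts of (3) are the inequalities of Jensen and Pinsker. In the latter, any missing mass of $\mu'$ is placed in an extra component.

It is convenient to normalize. Multiply $A$, $B_k$ and $C_k$ on the left by $\operatorname{diag}(r)^{-1}\Delta^{-1}$ and on the right by $\operatorname{diag}(r)$, and replace $l_i$ by $l_ia_{ii}r_i$ and $r$ by $e$. This preserves the hypotheses, the spectral radii and the $w_{ij}$. For the rest of this section we therefore assume the hypotheses of Theorem 1 together with

$$A=I-J,\qquad Je\le e,\qquad l^TJ\le l^T,\qquad w_{ij}=l_iJ_{ij}. \tag{2.2}$$

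The matrix $C$ then agrees with $J$ on $F$ and is zero elsewhere.

The first lemma concerns only the partition. Its part (a) combines an exchange argument, as in [4], with the level set argument used for Cheeger's inequality [15].

**LEMMA 1.** (a) *If $f\ge0$ vanishes outside one block, then*

$$\sum_{(i,j)\in F}w_{ij}f_i\le\sum_{i,j}w_{ij}|f_i-f_j| .$$

(b) *For each $k$ there is a vector $\phi^k$ with $0\le\phi^k\le2me$ and $(A\phi^k)_i=(Ce)_i$ for $i\in S_k$.*

*Proof.* (a) First let $f$ be the indicator of $U\subseteq S_k$, and move $U$ into $P_k$. Pairs with no member in $U$ are unaffected. Among the other pairs, the old cut has weight at least the left side of the inequality. The new cut contains no pair with both members in $U$, so among those pairs it has weight at most the right side. Local minimality gives the inequality. For general $f$, apply it to $U=\{i:f_i>t\}$ and integrate over $t>0$.

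(b) Let $\phi$ vanish outside $S_k$ and satisfy the stated equations. Then $\phi\ge0$. Let $t<t'$ be consecutive members of the set $\{0,\phi_1,\dots,\phi_n\}$. There are at most $m$ such pairs, so it suffices to show that $t'-t\le2$.

Let $f$ be the indicator of $U=\{i:\phi_i\ge t'\}\subseteq S_k$, and put

$$\alpha=\sum_{i\in U}l_i(Af)_i=\sum_{i\in U}l_i-\sum_{i,j\in U}w_{ij}.$$

The numbers $(Af)_i$, $i\in U$, are the row sums of a nonsingular principal submatrix of $A$, and they are nonnegative. Hence $\alpha>0$. By (2.2), the $i$th row sum and the $i$th column sum of $(w_{ij})$ are at most $l_i$. The pairs leaving $U$ and the pairs entering $U$ therefore each have total weight at most $\alpha$, and

$$\sum_{i,j}w_{ij}|f_i-f_j|\le2\alpha .$$

The vector $y=\phi-te-(t'-t)f$ is nonnegative on $U$ and nonpositive elsewhere. Consequently

$$\sum_{i\in U}l_i(Ay)_i\ge\sum_{j\in U}y_j\Big(l_j-\sum_{i\in U}w_{ij}\Big)\ge0 .$$

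Using $Ae\ge0$ and part (a), we obtain

$$(t'-t)\alpha\le\sum_{i\in U}l_i(A\phi)_i=\sum_{(i,j)\in F}w_{ij}f_i\le2\alpha .\qquad\square$$

The second lemma concerns only the multi-splitting. It says that fast convergence forces the existence of a slowly varying partition of unity on the blocks, however rough the weights $D_k$ may be. The idea of controlling differences between neighboring probability distributions by an entropy comes from the study of random walks; see, for example, [2].

**LEMMA 2.** *Let $\rho(\mathbf H)<\sigma<1$ and $\Gamma=\log(2q+1)/(1-\sigma)$. There are probability vectors $p_1,\dots,p_n\in\mathbb R^K$, with $p_i(k)=0$ for $i\notin S_k$, and positive numbers $z_1,\dots,z_n$, such that, with $d_{ij}=|p_i-p_j|_1$,*

$$\sum_iz_iJ_{ij}\Big(1+\frac{d_{ij}^2}{4\Gamma}\Big)\le z_j,\qquad j=1,\dots,n. \tag{2.3}$$

*Proof.* Choose a positive row vector $\nu$ with $\nu\mathbf H\le\sigma\nu$, and put

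$$u^k=\nu D_kB_k^{-1},\qquad u=\sum_ku^k .$$

Each $u^k$ is nonnegative and vanishes outside $S_k$. From $u^k(I-J)=\nu D_k-\nu D_kB_k^{-1}C_k$ we get

$$u^kJ\ge u^k-\nu D_k,\qquad uJ\le u-(1-\sigma)\nu . \tag{2.4}$$

In particular $u>0$. Define $p_i(k)=u_i^k/u_i$.

Let $\Lambda=\log(2q+1)$ and

$$\Phi(p)=\sum_k\int_0^{p(k)}\log(1+2qt)\,dt .$$

Write $\Phi_j=\Phi(p_j)$ and $g_j=\nabla\Phi(p_j)$. The components of $g_j$ lie in $[0,\Lambda]$, and

$$0\le\Phi_j<g_j\cdot p_j\le\Lambda .$$

The vector $\delta=p_i-p_j$ has at most $2q$ nonzero components. At any probability vector $p$, the Cauchy–Schwarz inequality therefore gives

$$d_{ij}^2\le2\sum_k\frac{\delta(k)^2}{p(k)+1/(2q)}=2\,\delta^T\nabla^2\Phi(p)\,\delta .$$

By Taylor's theorem,

$$\Phi_i\ge g_j\cdot p_i-(g_j\cdot p_j-\Phi_j)+\tfrac14d_{ij}^2 .$$

Multiply this by $u_iJ_{ij}$ and sum over $i$. By the first inequality in (2.4), the first term on the right contributes at least $u_j\,g_j\cdot p_j-\Lambda\nu_j$. Since $uJ\le u$, the second contributes at least $-u_j(g_j\cdot p_j-\Phi_j)$. Thus

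$$\sum_iu_i\Phi_iJ_{ij}\ge u_j\Phi_j-\Lambda\nu_j+\tfrac14\sum_iu_iJ_{ij}d_{ij}^2 .$$

The second inequality in (2.4), multiplied by $\Gamma$, reads

$$\Gamma\sum_iu_iJ_{ij}\le\Gamma u_j-\Lambda\nu_j .$$

Subtracting, and putting $z_i=u_i(\Gamma-\Phi_i)$, we find

$$\sum_iz_iJ_{ij}+\tfrac14\sum_iu_iJ_{ij}d_{ij}^2\le z_j .$$

Since $0<z_i\le\Gamma u_i$, this implies (2.3). $\square$

*Proof of Theorem 1.* Let $\beta=\rho(H_\Pi)$. Both statements are trivial if $\beta=0$, so suppose $\beta>0$. Fix $\sigma$ with $\rho(\mathbf H)<\sigma<1$. We prove the bounds with $1/(1-\sigma)$ in place of $\tau(\mathbf H)$, and the theorem follows on letting $\sigma$ decrease to $\rho(\mathbf H)$.

(a) We represent the slowest mode of the block Jacobi method by a probability distribution on pairs of indices, in the manner of Donsker and Varadhan [7].

Let $\tilde J=J-C+\beta^{-1}C\ge0$. An eigenvector of $H_\Pi$ for the eigenvalue $\beta$ is fixed by $\tilde J$, so $\tilde\rho=\rho(\tilde J)\ge1$. By (2), the principal submatrix of $\tilde J$ on some index set $\Omega$ has positive left and right eigenvectors $\xi$ and $x$ for $\tilde\rho$. Extend them by zero and scale them so that $\sum_i\xi_ix_i=1$. Define

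$$\mu_{ij}=\xi_i\tilde J_{ij}x_j/\tilde\rho,\qquad \pi_i=\xi_ix_i,\qquad \gamma=\sum_F\mu_{ij},\qquad \eta=\gamma\log\frac1\beta-\log\tilde\rho .$$

The $i$th row sum and the $i$th column sum of $\mu$ both equal $\pi_i$. Hence $|\mu|_1=1$, and $\sum_{\mu>0}\mu_{ij}\log(y_i/y_j)=0$ for every $y$ which is positive on $\Omega$. It follows that for every positive vector $v$,

$$\mathcal D\big(\mu,(\pi_iJ_{ij}v_j/v_i)\big)=\mathcal D\big(\mu,(\pi_jJ_{ij}v_i/v_j)\big)=\eta . \tag{2.5}$$

Indeed, in each case the quotient of the two arrays is $\tilde J_{ij}/(\tilde\rho J_{ij})$ times a factor of the form $y_i/y_j$.

From (2.5) and (3) we draw three conclusions.

1. For any $\sigma'>\rho(J)$, choose $v>0$ with $Jv\le\sigma'v$. The array $(\pi_iJ_{ij}v_j/v_i)$ has sum at most $\sigma'$, so $\eta\ge-\log\sigma'\ge1-\sigma'$. Therefore
$$\eta\ge1/\tau(J).$$

2. Put $f_i=\pi_i/l_i$, and define
$$\mu'_{ij}=w_{ij}f_i=\pi_iJ_{ij},\qquad \mu''_{ij}=w_{ij}f_j=\pi_jJ_{ij}l_i/l_j .$$
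Both arrays have sum at most 1 by (2.2). Therefore
$$|\mu-\mu'|_1\le\sqrt{2\eta},\qquad|\mu-\mu''|_1\le\sqrt{2\eta}.$$

3. By Lemma 2, the array with elements $\pi_jJ_{ij}(z_i/z_j)(1+d_{ij}^2/(4\Gamma))$ has sum at most 1. Therefore $\sum\mu_{ij}\log(1+d_{ij}^2/(4\Gamma))\le\eta$. We have $d_{ij}\le2$, $\Gamma>1$, and $\log(1+t)\ge2t/3$ on $[0,1]$. Hence $\sum\mu_{ij}d_{ij}^2\le6\Gamma\eta$, and
$$\sum_{i,j}\mu_{ij}d_{ij}\le\sqrt{6\Gamma\eta}.$$

Now apply Lemma 1(a) to the vector with components $p_i(k)f_i$, which vanishes outside $S_k$, and sum over $k$:

$$\sum_F\mu'_{ij}\le\sum_{i,j}|\mu'_{ij}p_i-\mu''_{ij}p_j|_1\le|\mu'-\mu|_1+\sum_{i,j}\mu_{ij}d_{ij}+|\mu-\mu''|_1 .$$

Since $\gamma\le\sum_F\mu'_{ij}+|\mu-\mu'|_1$, conclusions 2 and 3 give

$$\gamma\le3\sqrt{2\eta}+\sqrt{6\Gamma\eta}\le7\sqrt{\Gamma\eta}.$$

Finally, $\eta\le\gamma\log(1/\beta)$. By (2.1) and conclusion 1,

$$\tau(H_\Pi)\le1+\frac\gamma\eta\le1+7\sqrt{\Gamma/\eta}\le8\sqrt{\Gamma\,\tau(J)} .$$

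(b) Choose $x>0$ with $\mathbf Hx\le\sigma x$. For each $k$, start from $h=x$ and repeatedly replace $h_i$ by $\min\{x_i,(Jh)_i\}$ for all $i\in S_k$. The iterates decrease to a vector $h^k$ with $0\le h^k\le x$. It satisfies $(Ah^k)_i\le0$ for $i\in S_k$, and

$$h_i^k<x_i\quad\text{implies}\quad i\in S_k\ \text{ and }\ (Jh^k)_i=h_i^k . \tag{2.6}$$

Because the multi-splitting is supported on the blocks, $D_kB_k^{-1}Ah^k\le0$. Thus

$$D_kh^k\le D_kB_k^{-1}C_kh^k\le D_kB_k^{-1}C_kx .$$

Summing over $k$ shows that $\min_kh_i^k\le\sigma x_i$ for every $i$.

Next let $\psi^k=e+\phi^k/(2m)$, with $\phi^k$ from Lemma 1(b). Then $e\le\psi^k\le2e$, and for $i\in S_k$,

$$(A\psi^k)_i\ge\frac{(Ce)_i}{2m}\ge\frac{(C\psi^k)_i}{4m}.$$

Put $\theta=1+1/(4m)$, and let $\theta_{ij}$ equal $\theta$ on $F$ and 1 elsewhere. The last inequality becomes

$$\sum_jJ_{ij}\theta_{ij}\psi_j^k\le\psi_i^k,\qquad i\in S_k . \tag{2.7}$$

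We interpolate between $h^k$ and $\psi^k$ by Hölder's inequality, an idea which goes back to Kingman's convexity theorem [14]. Let $t=(1-\sigma)/2$. Since $\log\sigma\le-2t$ and $t<1/2$, we have $\sigma^{1-t}2^t<1$. For sufficiently small $\varepsilon>0$, the positive numbers

$$y_i=\min_k\,(h_i^k+\varepsilon)^{1-t}(\psi_i^k)^t$$

therefore satisfy $y_i<x_i^{1-t}$ for all $i$.

Fix $i$, and let $k$ attain the minimum. Then $h_i^k<x_i$, so (2.6) and (2.7) apply. Using also $Je\le e$, we get

$$\sum_jJ_{ij}\theta_{ij}^t\,y_j\le\Big(\sum_jJ_{ij}(h_j^k+\varepsilon)\Big)^{1-t}\Big(\sum_jJ_{ij}\theta_{ij}\psi_j^k\Big)^t\le y_i .$$

In matrix form this is $\theta^tCy\le By$. Since $B^{-1}\ge0$, it follows from (1) that $\beta\le\theta^{-t}$. As $\log\theta\ge1/(4m+1)$, inequality (2.1) yields

$$\tau(H_\Pi)\le1+\frac{2(4m+1)}{1-\sigma}\le\frac{11m}{1-\sigma}.\qquad\square$$

A relaxation parameter $\omega>0$, as in [17, Algorithm 2], multiplies the bounds on the speed-up by at most $\omega$. This is because $(1-\omega)I+\omega\mathbf H$ has the eigenvalue $1-\omega(1-\rho(\mathbf H))$.

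## 3. Examples of the gain from overlap

Our first example proves Theorem 2, and the other two test the hypotheses of Theorem 1. In all three $A$ is symmetric positive definite, so the Rayleigh quotient gives

$$1-\rho(H_\Pi)\le\frac{x^TAx}{x^TBx},\qquad x\ne0 . \tag{3.1}$$

*Example 1. Subdivided graphs of large girth.* Let $R,L\ge1$ be integers and let $0<\lambda<1$. There are graphs of arbitrarily large girth in which every vertex has degree 3 [10]. Take one of girth greater than $2R+1$, call its $K$ vertices *centers*, and replace every edge by a path of length $L$. Let $W$ and $\Delta$ be the adjacency matrix and the degree matrix of the new graph, and put

$$A=\Delta-(1-\lambda)W .$$

This is a symmetric M-matrix with at most four nonzeros in a row, and $\tau(J)=1/\lambda$.

Let $S_k$ consist of the vertices at distance less than $RL$ from center $k$. By the choice of girth, $S_k$ and its neighbors induce a tree. A center lies in $3\cdot2^{R-1}-2$ blocks, and any other vertex lies in $2(2^R-1)$ blocks. The multiplicity is thus at most $2^{R+1}-2$.

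Assign each vertex to a nearest center, which is within distance $L/2$. Let $D_k$ be the indicator of the vertices assigned to center $k$, and form the overlapping block Jacobi multi-splitting. We claim that

$$\tau(\mathbf H)\le\frac43\Big(1+\frac1{\lambda RL^2}\Big),\qquad \tau(H_\Pi)\ge\frac1{3\lambda L} \tag{3.2}$$

for every subordinate partition $\Pi$.

For the first inequality, fix $k$. If vertex $i$ is at distance $aL+c\le RL$ from center $k$, with $a,c$ integers and $0\le c<L$, put $V_i=aL^2+c^2$. Put $V_i=0$ elsewhere. For $i\in S_k$, the mean of $V$ over the neighbors of $i$, minus $V_i$, equals 1 at center $k$ and at vertices of degree 2. At the other centers it equals $(3-2L)/3<1$. Hence $\psi=e+\lambda V$ satisfies

$$(J\psi)_i\le(1-\lambda)(\psi_i+\lambda)\le\psi_i,\qquad i\in S_k .$$

It follows that $(B_k^{-1}C_k\psi)_i\le\psi_i$ for $i\in S_k$. For such $i$, row $i$ of $B_k^{-1}C_k$ is nonnegative and involves only vertices at distance $RL$, where $\psi=1+\lambda RL^2$. If $i$ is assigned to center $k$, then $\psi_i\le1+\lambda L^2/4$. Therefore

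$$\|\mathbf H\|_\infty\le\frac{1+\lambda L^2/4}{1+\lambda RL^2}\le1-\frac34\cdot\frac{\lambda RL^2}{1+\lambda RL^2},$$

which gives the first inequality in (3.2).

For the second, observe that the graph has $E=3KL/2$ edges and $E-K/2$ vertices. Each part of $\Pi$ lies in an induced tree, so the uncut edges form a forest. At least $K/2=E/(3L)$ edges are therefore cut. Thus $e^TCe\ge2(1-\lambda)E/(3L)$, while $e^TAe=2\lambda E$. By (3.1),

$$\tau(H_\Pi)\ge1+\frac{1-\lambda}{3\lambda L}\ge\frac1{3\lambda L}.$$

*Proof of Theorem 2.* Since $t\ge4$, (3.2) gives $\tau(\mathbf H)\le t$ whenever $\lambda RL^2\ge2/t$. Both choices below satisfy this condition.

(a) Let $R$ be the largest integer with $2^{R+1}-2\le q$. Then $2q+1<2^{R+3}\le16^R$, so $\log(2q+1)<3R$. Take $\lambda=1/t_0$ and $L=\lceil\sqrt{2t_0/(Rt)}\,\rceil$. Since $L\le2\max\{1,\sqrt{2t_0/(Rt)}\}$,

$$\tau(H_\Pi)\ge\frac16\min\big\{t_0,\sqrt{t_0tR/2}\big\}\ge\frac1{6\sqrt6}\min\big\{t_0,\sqrt{t_0t\log(2q+1)}\big\},$$

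and $6\sqrt6<15$.

(b) Take $R=1$, $L=\lceil m/3\rceil$ and $\lambda=2/(tL^2)$. The blocks have size $3L-2\le m$, and $\tau(H_\Pi)\ge Lt/6\ge mt/18$. $\square$

In the next two examples $S_1=\{1,2\}$, $S_2=\{2,3\}$, $D_2=I-D_1$ and $0<\varepsilon\le1$. Every subordinate partition separates index 2 from index 1 or from index 3.

*Example 2. Splittings which are not weak regular.* Let $D_1=\operatorname{diag}(1,\frac12,0)$ and

$$A=\begin{bmatrix}1&-1&0\\-1&2+\varepsilon&-1\\0&-1&1\end{bmatrix},\quad B_1^{-1}=\begin{bmatrix}1&0&0\\2/\varepsilon&1/\varepsilon&0\\0&0&1\end{bmatrix},\quad B_2^{-1}=\begin{bmatrix}1&0&0\\0&1/\varepsilon&2/\varepsilon\\0&0&1\end{bmatrix}.$$

Then $A$ is an M-matrix, the multi-splitting is supported on the blocks, and

$$\mathbf H=\begin{bmatrix}0&1&0\\0&0&0\\0&1&0\end{bmatrix},\qquad\tau(\mathbf H)=1 .$$

From $\rho(J)^2=2/(2+\varepsilon)$ we get $\tau(J)\le6/\varepsilon$. But (3.1) with $x=e$ gives $\tau(H_\Pi)\ge2/\varepsilon$ for every subordinate partition. Both bounds of Theorem 1 fail for small $\varepsilon$. It is thus not enough that the matrices $B_k^{-1}$ and $\mathbf H$ be nonnegative.

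*Example 3. A monotone matrix which is not an M-matrix.* The convergence theorem of [17] for weak regular splittings requires only $A^{-1}\ge0$. Let

$$A=\begin{bmatrix}1+\varepsilon&-1&1\\-1&1&-1\\1&-1&1+\varepsilon\end{bmatrix},\qquad A^{-1}=\frac1\varepsilon\begin{bmatrix}1&1&0\\1&2+\varepsilon&1\\0&1&1\end{bmatrix}.$$

Take $D_1=\operatorname{diag}(1,1,0)$ and

$$B_1^{-1}=B_2^{-1}=\frac1\varepsilon\begin{bmatrix}1&1&0\\1&1+\varepsilon&0\\0&1&1\end{bmatrix},\qquad\text{so that}\qquad \mathbf H=B_k^{-1}C_k=\begin{bmatrix}0&0&0\\0&0&1\\0&0&0\end{bmatrix}.$$

This multi-splitting is weak regular and supported on the blocks, and $\tau(\mathbf H)=1$. Yet (3.1), with $x=(1,1,0)^T$ or $x=(0,1,1)^T$, gives $\rho(H_\Pi)\ge1-\varepsilon/2$ for every subordinate partition. For monotone matrices, even symmetric positive definite ones, the gain from overlap is therefore unbounded already when $m=q=2$.

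## 4. Numerical example

The squaring of the speed-up can be seen in the first test matrix of [17]. Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n=2N-1$, with $N$ divisible by 3. Use overlapping block Jacobi with

$$S_1=\{i:i<4N/3\},\qquad S_2=\{i:i>2N/3\}.$$

With $l=r=e$, the partition with $P_1=\{1,\dots,N\}$ has least cut weight. The error after a block solve is a linear function of $i$ on the block. Following it at the two indices just outside the blocks gives, for any weights $D_k$ vanishing outside $S_k$,

$$\rho(\mathbf H)=\frac12,\qquad\rho(H_\Pi)=\sqrt{\frac{N-1}{N+1}} .$$

Also $\rho(J)=\cos(\pi/(2N))$. Table 1 is evaluated from these formulas. Its last column tends to $\pi^2/16$.

TABLE 1
*Speed-up over point Jacobi without and with overlap*

| $n$ | $s(H_\Pi)$ | $s(\mathbf H)$ | $s(\mathbf H)/s(H_\Pi)^2$ |
|---:|---:|---:|---:|
| 17 | 6.95 | 32.9 | 0.68 |
| 179 | 72.6 | $3.28\times10^3$ | 0.62 |
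| 1799 | 729 | $3.28\times10^5$ | 0.62 |

By Theorem 1(a), this last ratio stays below an absolute constant for every M-matrix, every locally minimal partition, and every weak regular multi-splitting supported on blocks of multiplicity two.
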